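# Exact Consistency Conditions for Regression under the Mean Absolute Percentage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Empirical Risk Minimization is consistent for the Mean Absolute Percentage Error (MAPE), without assuming that the target $Y$ stays away from zero. For every distribution of $Y$ with $\mathbb E|Y|^{-1}<\infty$, we give necessary and sufficient conditions on the growth of the model classes, for both weak and strong consistency. We also show that no learning rule can dispense with this integrability assumption, and that no single rule handles all the distributions that satisfy it. This settles the question of the lower bound on $|Y|$ raised by de Myttenaere, Golden, Le Grand and Rossi.

**Keywords:** Mean Absolute Percentage Error; Empirical Risk Minimization; Consistency; VC-dimension; Unbounded losses.

## 1. Introduction

A regression model is usually fitted by minimizing an average loss over the data. When errors matter in proportion to the quantity being predicted, a common criterion is the Mean Absolute Percentage Error (MAPE), the average of $|g(x)-y|/|y|$. Its analysis is complicated by small targets, which can be too rare to appear in the sample and still account for most of the risk.

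De Myttenaere, Golden, Le Grand and Rossi [1, Theorem 2] studied Empirical Risk Minimization (ERM) for the MAPE, following the scheme of [2, 3]. They use increasing classes of models, with VC-dimension $V_n$ and uniform bound $B_n$. They prove strong consistency when $|Y|\ge Y_L>0$ almost surely and, for some $\delta>0$,
$$\frac{V_nB_n^2\log B_n}{n}\to0,\qquad \frac{n^{1-\delta}}{B_n^2}\to\infty. \tag{1}$$
They ask whether the lower bound on $|Y|$ can be removed.

We know of no later improvement specific to the MAPE. The closest general results are the risk bounds for unbounded losses of Vapnik [4], of Cortes, Greenberg and Mohri [5], and of Eshima, Esposito and Paudice [6]. They require a moment of order $p>1$ and yield sufficient conditions only. For instance, when $\mathbb E|Y|^{-p}<\infty$ with $1<p\le2$, the deviation term of [5] is of order $B_n\sqrt{V_n}/n^{1-1/p}$, times logarithmic factors. We will see that the quantity that decides consistency is $B_n(V_n/n)^{1-1/p}$.

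The table gives the exact conditions under which ERM is strongly consistent for all admissible classes of models and all distributions satisfying the stated assumption.

| Assumption on $Y$ | Necessary and sufficient condition |
|---|---|
| $\lvert Y\rvert\ge Y_L>0$ | $V_nB_n\log B_n=o(n)$ |
| $\mathbb E\lvert Y\rvert^{-p}<\infty$, $1<p<\infty$ | $V_nB_n^{p/(p-1)}=O(n)$ |
| any given law with $\mathbb E\lvert Y\rvert^{-1}<\infty$ | (C1) and (C2) of Theorem 1 |
| any given law with $\mathbb E\lvert Y\rvert^{-1}=\infty$, $Y\not\equiv0$ | impossible, for every learning rule |

Section 2 fixes the notations. Section 3 introduces two measures of the weight of small targets and uses them in a uniform deviation inequality. Section 4 states the main theorem, proves its sufficiency part and derives the first two lines of the table. Section 5 proves necessity, using in particular percolation on binary trees. Finally, Section 6 establishes the limits that apply to all learning rules.

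## 2. Setting and notations

The data $D_n=(Z_i)_{1\le i\le n}$ are independent copies of a pair $Z=(X,Y)$ with values in $\mathbb R^d\times\mathbb R$. The loss is $l(y',y)=|y'-y|/|y|$, with the conventions of [1]: $a/0=\infty$ for $a>0$, and $0/0=1$. For a measurable model $g$, let
$$L(g)=\mathbb E\,l(g(X),Y),\qquad \widehat L_n(g)=\frac1n\sum_{i=1}^nl(g(X_i),Y_i),\qquad L^*=\inf_gL(g).$$
We always have $L^*\le L(0)=1$.

A **learning rule** is a sequence of jointly measurable functions $g_n(x)=g_n(x,D_n)$. It is **weakly consistent** for $Z$ if $L(g_n)\to L^*$ in probability, and **strongly consistent** if the convergence is almost sure.

For a class $G$ of models, let $\|G\|_\infty=\sup_{g\in G}\|g\|_\infty$. Let $V(G)$ be the VC-dimension used in [1], that of the class
$$\{(x,y,t)\mapsto\mathbb I_{t\le l(g(x),y)}\mid g\in G\}.$$
To make suprema measurable, we adopt the usual convention that each class has a countable subclass of which all its members are pointwise limits.

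Throughout, $(V_n)$ is a sequence of positive integers and $(B_n)$ a sequence of positive numbers. Both are nondecreasing and tend to infinity.

**Definition 1.** A $(V_n,B_n)$-**sieve** is a sequence of nonempty classes $G_n$ such that:

1. $G_n\subset G_{n+1}$;
2. $\bigcup_nG_n$ is dense in $L^1(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$;
3. $V(G_n)\le V_n$ and $\|G_n\|_\infty\le B_n$.

An **ERM estimator** on this sieve is a rule $\widehat g_n\in G_n$ with $\widehat L_n(\widehat g_n)\le\inf_{G_n}\widehat L_n+1/n$.

These are the structural hypotheses of [1]. Our assumptions on $(V_n)$ and $(B_n)$ lose nothing, since conditions 1 and 2 force $V(G_n)$ and $\|G_n\|_\infty$ to increase to infinity. The tolerance $1/n$ covers classes in which the minimum is not attained.

## 3. Effects of small targets on complexity control

### 3.1. Two measures of the weight of small targets

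Let $W=1/|Y|$ and $M=\mathbb EW$. **Until the end of Section 5, we assume $M<\infty$.** Let
$$S(w)=\mathbb P(W>w),\qquad Q(t)=\inf\{w\ge0\mid S(w)\le t\}\quad(0<t<1).$$
The function $Q$ is positive and nonincreasing. If $U$ is uniform on $(0,1)$, then $Q(U)$ has the law of $W$.

**Definition 2.** For $s>0$, let
$$\omega(s)=\int_0^\infty\min(s,S(w))\,dw,\qquad \Psi(s)=\int_0^\infty s\log\Big(1+\frac{S(w)}s\Big)\,dw,$$
and let $\omega(0)=\Psi(0)=0$. For $a>0$, let $\tau(a)=\sup\{t\in[0,1]\mid\omega(t)\le a\}$.

**Proposition 1.** *The functions $\omega$ and $\Psi$ are continuous, nondecreasing and concave on $[0,\infty)$. For $s>0$,*
$$\omega(s)=\int_0^{\min(s,1)}Q(t)\,dt,\qquad\Psi(s)=\int_0^1\frac{s}{s+t}\,Q(t)\,dt, \tag{2}$$
$$M\min(s,1)\le\omega(s)\le2\Psi(s),\qquad Ms\log(1+1/s)\le\Psi(s)\le M. \tag{3}$$

*Proof.* Both integrands in Definition 2 are continuous, nondecreasing and concave in $s$. They tend to zero with $s$ and are bounded by $S(w)$, whose integral is $M$. This gives the first claim.

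Equation (2) follows from Fubini's theorem, since $Q(t)>w$ if and only if $t<S(w)$. The upper bounds in (3) follow from (2). The lower bounds follow from $\min(s,S)\ge S\min(s,1)$ and $\log(1+S/s)\ge S\log(1+1/s)$ for $S\in[0,1]$. ∎

Thus $\omega(s)$ is the weight carried by the fraction $s$ of smallest targets. We have $\tau(a)>0$ and $\omega(\tau(a))=\min(a,M)$. Concavity gives $\omega(cs)\le c\,\omega(s)$ and $\Psi(cs)\le c\,\Psi(s)$ for $c\ge1$, which we use repeatedly.

### 3.2. Classes of rare events

Let $P$ be the law of $Z$ and $P_n$ the empirical measure. The next lemma is a Laplace transform version of the relative deviation inequality of Vapnik and Chervonenkis (see [4, 5, 7]). It combines a shifted symmetrization, as in [8], with localization by the probability of an envelope, as in [9].

**Lemma 1.** *Let $\mathcal A$ be a nonempty countable class of measurable sets with VC-dimension at most $V$, where $V\ge1$. Assume that they are all contained in a set $E$ with $P(E)=q$. For $0<\eta\le1$, let $\Delta=\sup_{A\in\mathcal A}\{P(A)-(1+\eta)P_n(A)\}$. Then*
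$$\mathbb E\,e^{\eta n\Delta/3}\le(1+nq/V)^{3V}.$$

*Proof.* Let $\lambda=\eta/3$ and let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality,
$$\mathbb E\,e^{\lambda n\Delta}\le\mathbb E\sup_{A\in\mathcal A}\prod_{i=1}^n\exp\big(\lambda\mathbb I_A(Z_i')-\lambda(1+\eta)\mathbb I_A(Z_i)\big).$$
Swap $Z_i$ and $Z_i'$ with probability $1/2$, independently for each $i$. This preserves their joint law. For fixed points and fixed $A$, the average of the $i$-th factor is $1$, or $e^{-\lambda\eta}$, or
$$\tfrac12\big(e^\lambda+e^{-\lambda(1+\eta)}\big)=e^{-\lambda\eta/2}\cosh\big(\lambda(1+\eta/2)\big)\le e^{-\lambda\eta/2+9\lambda^2/8}\le1.$$
Bounding the supremum by a sum, we see that $\mathbb Ee^{\lambda n\Delta}$ is at most the expected number of traces of $\mathcal A$ on the $2n$ points.

Let $N$ be the number of these points that fall in $E$. By Sauer's lemma there are at most $\sum_{i=0}^V\binom Ni$ traces. For $i\le V$,
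$$\mathbb E\binom Ni=\binom{2n}iq^i\le\frac{(2V)^i}{i!}\Big(\frac{nq}V\Big)^i\le\binom{3V}i\Big(\frac{nq}V\Big)^i.$$
The binomial theorem completes the proof. ∎

### 3.3. A one-sided uniform law of large numbers

As in [4, 5], we integrate over the level sets of the loss. Here each level is localized separately, and this produces the function $\Psi$.

**Proposition 2.** *Let $V(G)\le V$ and $\|G\|_\infty\le B$, with $V\ge1$ and $B>0$. Let $\bar B=B+1/M$, $0<\eta\le1$, and*
$$\Gamma=\sup_{g\in G}\{L(g)-(1+\eta)\widehat L_n(g)\}.$$
*Then*
$$\mathbb E\,\Gamma\le\frac{9\bar B}\eta\Psi(V/n), \tag{4}$$
*and for all $\kappa>0$,*
$$\mathbb P\Big\{\Gamma>\frac{9\bar B}\eta\big(\Psi(V/n)+\omega(\kappa/n)\big)\Big\}\le2e^{-\kappa}. \tag{5}$$

*Proof.* All the losses are bounded by the integrable variable $1+BW$. By dominated convergence, we may therefore assume that $G$ is countable.

For fixed $t>0$, the sets $\{(x,y)\mid l(g(x),y)\ge t\}$, $g\in G$, form a class of VC-dimension at most $V$. They lie in a set of probability $q_t=\mathbb P(1+BW\ge t)$. We have $q_t=1$ for $t\le1$, and $q_t=S((t-1)/B)$ for almost all $t>1$.

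Let $\Delta_t$ be the supremum of Lemma 1 for this class. Set $s=V/n$ and $h_t=3V\log(1+q_t/s)$. Then
$$\Gamma\le\int_0^\infty\Delta_t\,dt,\qquad\Delta_t\le q_t,\qquad\mathbb E\,e^{\eta n\Delta_t/3-h_t}\le1.$$
Fubini's theorem applies because $\mathbb E|\Delta_t|\le3q_t$. Jensen's inequality gives $\mathbb E\Delta_t\le3h_t/(\eta n)$, and by (3),
$$\int_0^\infty\frac{3h_t}{\eta n}\,dt=\frac9\eta\big(s\log(1+1/s)+B\Psi(s)\big)\le\frac{9\bar B}\eta\Psi(s). \tag{6}$$
This proves (4).

Let $\xi_t=\max(0,\eta n\Delta_t/3-h_t)$, so that $\mathbb Ee^{\xi_t}\le2$. We have
$$\Delta_t\le\frac{3h_t}{\eta n}+\min\Big(q_t,\frac{3\xi_t}{\eta n}\Big)\le\frac{3h_t}{\eta n}+\frac3\eta\min\Big(q_t,\frac\kappa n\Big)\Big(1+\frac{\xi_t}\kappa\Big). \tag{7}$$
By (3) again,
$$\int_0^\infty\min(q_t,\kappa/n)\,dt=\min(1,\kappa/n)+B\omega(\kappa/n)\le\bar B\omega(\kappa/n).$$
Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $\min(q_t,\kappa/n)$. Jensen's inequality gives $\mathbb E\exp(\int\xi_t\,d\pi)\le2$. Hence $\int\xi_t\,d\pi\le\kappa$ with probability at least $1-2e^{-\kappa}$. On this event, the last term of (7) has integral at most $6\bar B\omega(\kappa/n)/\eta$. Together with (6), this proves (5). ∎

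## 4. Consistency and small targets

### 4.1. The general case

**Theorem 1.** *Let $\nu$ be a probability measure on $\mathbb R$ with $\int|y|^{-1}d\nu(y)<\infty$, and let $\Psi$ and $\tau$ be the associated functions. Consider the conditions*
$$\lim_{n\to\infty}B_n\Psi(V_n/n)=0, \tag{C1}$$
$$\sum_{k\ge1}\exp\big(-2^k\,\tau(\epsilon/B_{2^k})\big)<\infty\quad\text{for all }\epsilon>0. \tag{C2}$$

*For every pair $(X,Y)$ with $Y\sim\nu$, every $(V_n,B_n)$-sieve and every ERM estimator:*

- **(a)** *under (C1), $\mathbb EL(\widehat g_n)\to L^*$, and so $\widehat g_n$ is weakly consistent;*
- **(b)** *under (C1) and (C2), $\widehat g_n$ is strongly consistent.*

*Conversely, there is a pair $(X,Y)$ with $Y\sim\nu$ and $L^*=0$ for which:*

- **(c)** *if (C1) fails, there is a $(V_n,B_n)$-sieve of finite classes on which no ERM estimator is weakly consistent;*
- **(d)** *if (C2) fails, there is a $(V_n,B_n)$-sieve of finite classes on which no ERM estimator is strongly consistent.*

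Parts (c) and (d) are proved in Section 5.

*Proof of (a) and (b).* We start with the approximation error. Consider the probability measure $\mu(A)=\mathbb E(W\mathbb I_{X\in A})/M$ on $\mathbb R^d$. Every model of finite risk belongs to $L^1(\mu)$, since $\mathbb E(W|g(X)|)\le L(g)+1$. For $g,g'\in L^1(\mu)$,
$$|L(g)-L(g')|\le M\|g-g'\|_{L^1(\mu)}.$$
The classes increase and their union is dense in $L^1(\mu)$, so $\inf_{G_n}L\to L^*$.

By (4) and the definition of $\widehat g_n$,
$$\mathbb EL(\widehat g_n)\le(1+\eta)\Big(\inf_{G_n}L+\frac1n\Big)+\frac{9(B_n+1/M)}\eta\Psi(V_n/n).$$
Let $n\to\infty$ and then $\eta\to0$. As $L(\widehat g_n)\ge L^*$, this proves (a).

For (b), apply the strong law of large numbers to each member of a sequence in $\bigcup_nG_n$ whose risks tend to $L^*$. This gives
$$\limsup_n\widehat L_n(\widehat g_n)\le L^*\quad\text{a.s.} \tag{8}$$
Fix $\epsilon>0$ and $\eta=1/r$, where $r$ is a power of two. For $2^{k-1}\ge r$, consider the set of integers
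$$\mathcal N_k=\{2^{k-1}(1+i/r)\mid0\le i<r\}.$$
Apply (5) to the class $G_{2^k}$, with each sample size $N\in\mathcal N_k$ and with $\kappa=2^k\tau(\epsilon/B_{2^k})$. Since $N\ge2^{k-1}$,
$$\Psi(V_{2^k}/N)\le2\Psi(V_{2^k}/2^k),\qquad\omega(\kappa/N)\le2\epsilon/B_{2^k}.$$
By (C2), the failure probabilities are summable over $k$ and $N$. By the Borel–Cantelli lemma, almost surely, for all large $k$, all $N\in\mathcal N_k$ and all $g\in G_{2^k}$,
$$L(g)\le(1+\eta)\widehat L_N(g)+\frac{18(B_{2^k}+1/M)}\eta\Big(\Psi(V_{2^k}/2^k)+\frac\epsilon{B_{2^k}}\Big). \tag{9}$$
By (C1), the last term tends to $18\epsilon/\eta$.

For $2^{k-1}\le n<2^k$, take $N\in\mathcal N_k$ with $N\le n\le(1+\eta)N$. The loss is nonnegative, so $\widehat L_N(\widehat g_n)\le(1+\eta)\widehat L_n(\widehat g_n)$. As $\widehat g_n\in G_{2^k}$, (8) and (9) give
$$\limsup_nL(\widehat g_n)\le(1+\eta)^2L^*+18\epsilon/\eta\quad\text{a.s.}$$
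We conclude by taking $\epsilon=\eta^2$ and letting $r\to\infty$. ∎

The functions $\Psi$ and $\omega$ increase with $S$. An upper bound on $\mathbb P(|Y|<t)$ is therefore enough to apply (a) and (b).

Condition (C2) matters only when $V_n$ grows very slowly. Under (C1), we eventually have $V_n\le n$ and $\omega(V_n/n)\le\epsilon/B_n$, hence $n\tau(\epsilon/B_n)\ge V_n$. So (C1) implies (C2) as soon as $V_n\ge2\log\log n$ for large $n$. In particular, both conditions can be met for every $\nu$ in the theorem, for instance with $V_n=\lceil\sqrt n\rceil$ and $B_n=\Psi(n^{-1/2})^{-1/2}$.

Still, (C2) cannot be omitted. Let $\mathbb P(Y\le t)=t^2$ on $[0,1]$. Then $\omega(s)=2\sqrt s$ and $\Psi(s)=2\sqrt s\arctan(s^{-1/2})$ for $s\le1$. If $B_n^2\sim n/\log\log n$ and $V_n=o(\log\log n)$, then (C1) holds and (C2) fails.

### 4.2. Targets bounded away from zero

**Corollary 1.** *If $|Y|\ge Y_L>0$ almost surely, then (C1) implies (C2), and (C1) is equivalent to*
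$$\frac{V_nB_n\log B_n}n\to0. \tag{10}$$

*Proof.* Let $s_n=V_n/n$. By (2) and (3), $\Psi(s)/(s\log(1+1/s))$ lies between $M$ and $1/Y_L$. So (C1) means that $B_ns_n\log(1+1/s_n)\to0$.

If this holds, then $s_n\to0$ and $B_ns_n\to0$. Thus $B_n\le1/s_n$ eventually, and (10) follows. Conversely, (10) gives $a_n=B_ns_n\to0$, and once $B_n\ge1$,
$$a_n\log(1+B_n/a_n)\le a_n\log B_n+a_n\log(1+1/a_n)\to0.$$

Finally, (C1) gives $B_n\Psi(1/n)\to0$, that is $B_n=o(n/\log n)$. Since $\tau(a)\ge\min(1,aY_L)$, we get $2^k\tau(\epsilon/B_{2^k})\ge k$ for large $k$. This proves (C2). ∎

In the setting of [1], one can thus replace $B_n^2$ by $B_n$ and drop the second condition in (1). Sufficiency in this bounded case is close to what classical relative deviation inequalities give [10]. Theorem 1 shows that no further weakening is possible, and in particular that the logarithm is needed.

### 4.3. Targets with a negative moment

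**Corollary 2.** *Let $1<p<\infty$ and $p'=p/(p-1)$. If $V_nB_n^{p'}=O(n)$, then ERM on any $(V_n,B_n)$-sieve is strongly consistent for all pairs with $\mathbb E|Y|^{-p}<\infty$. Otherwise, it fails to be weakly consistent for some such pair and sieve.*

*Proof.* Assume $V_nB_n^{p'}=O(n)$, so that $V_n/n\to0$. For $K>0$, (2) and Hölder's inequality give
$$\Psi(s)\le Ks\log(1+1/s)+\|(W-K)_+\|_p\Big(\frac s{p'-1}\Big)^{1/p'}.$$
As $K$ is arbitrary, $\Psi(s)=o(s^{1/p'})$ when $s\to0$. This proves (C1).

Let $c_k=2^{k/p'}\omega(2^{-k})$. Since $\omega(t)/t$ is nonincreasing, Hardy's inequality gives
$$\sum_{k\ge1}c_k^p\le2\int_0^1\Big(\frac1t\int_0^tQ\Big)^pdt\le2(p')^p\,\mathbb EW^p<\infty.$$
Choose $C$ with $B_n\le Cn^{1/p'}$ for all $n$, and let $\kappa_k=\epsilon/(Cc_k)$. For large $k$, we have $\kappa_k\ge1$ and
$$\omega(\kappa_k2^{-k})\le\kappa_k\,\omega(2^{-k})\le\epsilon/B_{2^k}<M.$$
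Hence $2^k\tau(\epsilon/B_{2^k})\ge\kappa_k$. As $\sum_k\kappa_k^{-p}<\infty$, (C2) holds, and Theorem 1(b) applies.

Assume now that $V_nB_n^{p'}/n$ is unbounded. There are $n_1<n_2<\cdots$ such that $s_j=\min(1,V_{n_j}/n_j)$ satisfies $B_{n_j}s_j^{1/p'}\ge2^j$. The function
$$Q=1+\sum_{j\ge1}2^{-j}s_j^{-1/p}\,\mathbb I_{(0,s_j)}$$
is nonincreasing, with norm at most $2$ in $L^p(0,1)$. For $Y=1/Q(U)$ with $U$ uniform, we have $\mathbb EY^{-p}<\infty$ and
$$B_{n_j}\Psi(V_{n_j}/n_j)\ge\tfrac12B_{n_j}\omega(s_j)\ge\tfrac12B_{n_j}2^{-j}s_j^{1/p'}\ge\tfrac12.$$
So (C1) fails, and Theorem 1(c) applies. ∎

With $p=2$, the estimator of [1] is strongly consistent, without modification, whenever $\mathbb EY^{-2}<\infty$.

## 5. Necessity of the growth conditions

### 5.1. A noiseless problem

Let $U$ and $U'$ be independent and uniform on $(0,1)$. Set $|Y|=1/Q(U)$, and use $U'$ to draw the sign of $Y$ from its conditional law under $\nu$ given $|Y|$. Let $X$ be the image of $(U,U')$ under a Borel isomorphism from $(0,1)^2$ onto $\mathbb R^d$. Then $Y\sim\nu$, and there are Borel functions $u$ and $f$ with $U=u(X)$ and $Y=f(X)$. In particular $L^*=0$. We write $U_i=u(X_i)$.

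For a Borel set $A\subset(0,1)$ and $B>0$, let
$$g_{A,B}(x)=\begin{cases}-B\operatorname{sign}f(x)&\text{if }u(x)\in A,\\ \max(-B,\min(B,f(x)))&\text{otherwise.}\end{cases}$$
This model has loss $1+BW$ when $U\in A$, so
$$L(g_{A,B})\ge B\int_AQ. \tag{11}$$
On the other hand, if $A$ contains none of $U_1,\dots,U_n$, then
$$\widehat L_n(g_{A,B_n})+\frac1n\le R_n,\qquad\text{where }R_n=\frac1n+\frac1n\sum_{i=1}^n\mathbb I_{|Y_i|>B_n}. \tag{12}$$
Since $B_n\to\infty$, the strong law of large numbers gives $R_n\to0$ almost surely. Therefore, for any finite class $K$ of models with positive risks,
$$\lim_{N\to\infty}\mathbb P\Big\{\min_{g\in K}\widehat L_n(g)>R_n\text{ for all }n\ge N\Big\}=1. \tag{13}$$

We fix bounded models $\varphi_0=0,\varphi_1,\varphi_2,\dots$ with positive risks that are dense in $L^1(\mu)$ for every probability measure $\mu$. To obtain them, take a countable set that is uniformly dense among the compactly supported continuous functions. Then replace each member $\varphi$ of zero risk by the functions $\varphi+1/i$, $i\ge1$.

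We also use two facts about the VC-dimension.

- If $\mathcal A$ has VC-dimension at most $v$, then $V(\{g_{A,B}\mid A\in\mathcal A\})\le v$. Indeed, at a fixed point $(x,y,t)$, the indicator of $t\le l(g_{A,B}(x),y)$ depends on $A$ only through $\mathbb I_A(u(x))$.
- Adding one model raises $V(G)$ by at most one. Indeed, a class that realizes all but one of the patterns on $k$ points shatters $k-1$ of them.

### 5.2. Heavy sets missed by the sample

The sample can miss a member of a VC class whose probability exceeds $V/n$ by a logarithmic factor, as is known from the theory of $\epsilon$-nets [11]. We need a weighted version, in which a single missed set collects weight from every scale of $Q$.

**Proposition 3.** *Let $n\ge8$ and $1\le v\le n$. There is a finite class $\mathcal A_{n,v}$ of Borel subsets of $(0,1)$ such that:*

1. *its VC-dimension is at most $v$;*
2. *$\int_AQ\ge\Psi(v/n)/48$ for every $A\in\mathcal A_{n,v}$;*
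3. *with probability at least $1/4$, some $A\in\mathcal A_{n,v}$ contains none of $U_1,\dots,U_n$.*

*Proof.* Let $a=v/(8n)$ and $b_j=a(2^{j+1}-1)$ for $j\ge-1$. Let $J\ge0$ be the largest index with $b_J<1$. For $0\le j\le J$, cut $(b_{j-1},b_j]$ into $v2^j$ intervals of length $1/(8n)$, called the cells of level $j$. Arrange the cells as the vertices of $v$ complete binary trees, with the cells of level $j$ at depth $j$. A *branch* is the union of the cells on a path from a root to level $J$.

Since $Q$ is nonincreasing, its integral over any branch of tree $i$ is at least
$$\rho_i=\int_{\text{root }i}Q+\frac1{8n}\sum_{j=1}^JQ(b_j).$$
Let $\rho=\sum_i\rho_i=\omega(a)+a\sum_{j=1}^JQ(b_j)$. We have $\int_{b_j}^{b_{j+1}}\frac a{a+t}\,dt=a\log2$, $b_{J+1}\ge1$ and $aQ(b_0)\le\omega(a)$. Hence (2) gives
$$\frac18\Psi(v/n)\le\Psi(a)\le\omega(a)+a\log2\sum_{j=0}^JQ(b_j)\le2\rho.$$
Let $\mathcal A_{n,v}$ consist of the unions $A$ of branches, at most one from each tree, such that $\int_AQ\ge\rho/3$. Property 2 follows.

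Among any $v+1$ points that lie in cells, two lie in the same tree. If no branch contains both, no member of the class contains both. Otherwise, every branch through the deeper of the two also contains the other. In either case the points are not shattered, which proves property 1.

For property 3, first replace $n$ by an independent Poisson sample size $N$ of mean $2n$. The cells are then empty independently, each with probability $e^{-1/4}\ge3/4$. Let $\theta_j$ be the probability that a tree of depth $j$ has an empty path from its root to a leaf. Then
$$\theta_0=e^{-1/4},\qquad\theta_{j+1}=e^{-1/4}\big(1-(1-\theta_j)^2\big).$$
As $\frac34\cdot\frac89=\frac23$, induction gives $\theta_j\ge2/3$ for all $j$.

The sum of the $\rho_i$ over the trees without an empty branch thus has expectation at most $\rho/3$. By Markov's inequality, it is at most $2\rho/3$ with probability at least $1/2$. On this event, taking one empty branch in each of the other trees gives an empty member of $\mathcal A_{n,v}$. This set avoids $U_1,\dots,U_n$ when $N\ge n$. Chebyshev's inequality gives $\mathbb P(N<n)\le2/n\le1/4$, and property 3 follows. ∎

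### 5.3. Failure of weak consistency

*Proof of Theorem 1(c).* There is $\delta>0$ such that $B_n\Psi(V_n/n)\ge\delta$ for infinitely many $n$. For such an $n$ with $n\ge8$ and $V_n\ge2$, let
$$v_n=\min(n,\lfloor V_n/2\rfloor),\qquad F_n=\{g_{A,B_n}\mid A\in\mathcal A_{n,v_n}\}.$$
We have $\Psi(v_n/n)\ge\Psi(V_n/n)/3$. This follows from concavity if $v_n<n$, and from $\Psi(1)\ge M/2$ if $v_n=n$. By (11), every model in $F_n$ has risk at least $\delta/144$.

Set $n_0=1$ and $G_1=\{0\}$. Given the finite class $G_{n_{k-1}}$, whose members have positive risks, let $K_k=G_{n_{k-1}}\cup\{\varphi_k\}$. By (13), we can choose $n_k>n_{k-1}$ among the integers above so that
$$|K_k|\le V_{n_k}/2,\qquad\|K_k\|_\infty\le B_{n_k},\qquad\mathbb P\Big\{\min_{K_k}\widehat L_{n_k}>R_{n_k}\Big\}\ge\frac78.$$
Set $G_n=G_{n_{k-1}}$ for $n_{k-1}\le n<n_k$, and $G_{n_k}=K_k\cup F_{n_k}$. Then $V(G_{n_k})\le v_{n_k}+|K_k|\le V_{n_k}$, so $(G_n)$ is a $(V_n,B_n)$-sieve.

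By Proposition 3 and (12), with probability at least $1/4-1/8$,
$$\min_{F_{n_k}}\widehat L_{n_k}+\frac1{n_k}\le R_{n_k}<\min_{K_k}\widehat L_{n_k}.$$
On this event, any ERM estimator belongs to $F_{n_k}$. Hence $\mathbb P\{L(\widehat g_{n_k})\ge\delta/144\}\ge1/8$ for all $k\ge1$, while $L^*=0$. ∎

### 5.4. Failure of strong consistency

Condition (C2) is of the same type as the Robbins–Siegmund series criterion for sample extremes [12]. We use a direct second moment argument.

*Proof of Theorem 1(d).* Take $\epsilon$ for which the series in (C2) diverges. We consider only indices $k$ so large that $\epsilon/B_{2^k}\le M$. Let
$$t_k=\tfrac12\tau(\epsilon/B_{2^k}),\qquad\gamma_k=g_{(0,t_k],B_{2^k}},\qquad E_k=\{U_i>t_k\text{ for all }i\le2^k\}.$$
The sequence $(t_k)$ is nonincreasing. By (11) and concavity, $L(\gamma_k)\ge B_{2^k}\omega(t_k)\ge\epsilon/2$. Let $\pi_k=\mathbb P(E_k)=(1-t_k)^{2^k}$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, we have $\sum_k\pi_k=\infty$.

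We first show that $V(\{\gamma_k\}_k)\le4$. Fix $(x,y,t)$. The sequence $\gamma_k(x)$ is monotone on the initial range of indices where $u(x)\le t_k$, and monotone on the remaining range. The set $\{y'\mid l(y',y)<t\}$ is an interval. So the indicator of $t\le l(\gamma_k(x),y)$ changes value at most five times as $k$ increases. On five points, the $\gamma_k$ thus produce at most $26<2^5$ patterns.

Next, for $j<k$,
$$\mathbb P(E_j\cap E_k)=\pi_j\,\pi_k^{1-2^{j-k}}\le\pi_j(2\pi_k+2^{j-k}).$$
To check the inequality, let $r=k-j$. If $\pi_k\ge2^{-2^r}$, then $\pi_k^{-2^{-r}}\le2$. Otherwise $\pi_k^{1-2^{-r}}\le\sqrt{\pi_k}\le2^{-2^{r-1}}\le2^{-r}$.

Let $I$ be a finite set of indices with $\sigma=\sum_{k\in I}\pi_k\ge3$. The variable $\sum_{k\in I}\mathbb I_{E_k}$ has mean $\sigma$ and second moment at most $2\sigma^2+3\sigma\le3\sigma^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P\Big(\bigcup_{k\in I}E_k\Big)\ge\frac13. \tag{14}$$

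Now choose successive disjoint finite intervals of indices $I_1,I_2,\dots$ with $\sum_{k\in I_j}\pi_k\ge3$. Write $k_j=\min I_j$, $N_j=2^{k_j}$ and $K_j=\{\varphi_0,\dots,\varphi_j\}$. By (13), each interval can be started late enough that
$$V_{N_j}\ge j+5,\qquad B_{N_j}\ge\|K_j\|_\infty,\qquad\mathbb P\Big\{\min_{K_j}\widehat L_n>R_n\text{ for all }n\ge N_j\Big\}\ge\frac56.$$
Let $G_n=\{0\}$ for $n<N_1$, and
$$G_n=K_j\cup\{\gamma_k\mid k\ge k_1,\ 2^k\le n\}\qquad\text{for }N_j\le n<N_{j+1}.$$
This is a $(V_n,B_n)$-sieve.

By (12) and (14), with probability at least $1/3-1/6$ there is $k\in I_j$ such that, for $n=2^k$,
$$\widehat L_n(\gamma_k)+\frac1n\le R_n<\min_{K_j}\widehat L_n.$$
At this sample size any ERM estimator lies outside $K_j$, so its risk is at least $\epsilon/2$. This holds for every $j$. Therefore, with probability at least $1/6$, $L(\widehat g_n)\ge\epsilon/2$ for infinitely many $n$. ∎

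## 6. Nonexistence of a universally consistent rule

For the squared loss, clipping removes the boundedness assumption on $Y$ [3, Chapter 10]. We show that no modification of ERM achieves the same for the MAPE. Both proofs hide a small mass from the sample, an idea that goes back to Bahadur and Savage [13]. The first also draws the distribution at random, as in Devroye [14]. We take $d=1$; the general case follows by using one coordinate axis.

### 6.1. Nonintegrable weights

**Theorem 2.** *Let $\nu$ be a probability measure on $\mathbb R$ with $\int|y|^{-1}d\nu(y)=\infty$. Let $a>0$ be such that $\beta=\nu(\{|y|\ge a\})>0$. For every learning rule $(g_n)$, there is a pair $(X,Y)$ with $Y\sim\nu$ and $L^*=1-\beta$ such that, almost surely, $L(g_n)\ge1$ for all $n$.*

*Proof.* Take independent variables $U$, $T$ and $K$, where $U$ is uniform on $(0,1)$, $T$ has law $\nu$ conditioned on $|y|<a$, and $\mathbb P(K=k)=2^{-k}$ for $k\ge1$. Let $f$ be the quantile function of $\nu$ conditioned on $|y|\ge a$.

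Given a sequence $\zeta=(\zeta_k)$ in $(0,1)$, toss an independent coin. Let $(X,Y)=(U,f(U))$ with probability $\beta$, and $(X,Y)=(\zeta_K,T)$ otherwise. Then $Y\sim\nu$.

Since $\mathbb E|T|^{-1}=\infty$, we have $\mathbb E\,l(y',T)=\infty$ for every $y'\ne0$, as also observed in [1, Proposition 1]. Thus $L(g)=\infty$ unless $g$ vanishes at every $\zeta_k$. In that case,
$$L(g)=1-\beta+\beta\int_0^1l(g(x),f(x))\,dx.$$
This gives $L^*=1-\beta$.

Now draw the $\zeta_k$ independently and uniformly, and fix $n$. Condition on the coins and the variables $(U_i,T_i,K_i)_{i\le n}$ that generate the sample, and on the $\zeta_k$ with $k\le\max_iK_i$. The function $g_n$ is then fixed, while the remaining $\zeta_k$ are still independent and uniform.

If $\{x\in(0,1)\mid g_n(x)\ne0\}$ has positive Lebesgue measure, it almost surely contains one of the remaining $\zeta_k$, and $L(g_n)=\infty$. If it has measure zero, the integral above equals $1$ and $L(g_n)\ge1$. By Fubini's theorem, almost every $\zeta$ has the required property for all $n$ simultaneously. ∎

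On this pair, the rule never does better than the zero model. If $\nu$ has no atom at zero, $L^*$ can moreover be made arbitrarily small by the choice of $a$. The theorem covers, for instance, every nondegenerate Gaussian law for $Y$.

### 6.2. Integrable weights with an unknown tail

The conditions of Theorem 1 depend on the law of $Y$ near zero. No rule can avoid such a dependence, even one that chooses its class of models from the data.

**Theorem 3.** *Let $(g_n)$ be weakly consistent for every pair in which $Y$ is bounded below by a positive constant. Then there are a pair with $Y>0$ and $\mathbb EY^{-1}\le2$, and integers $n_1<n_2<\cdots$, such that*
$$\mathbb P\{L(g_{n_k})\ge2^{k-1}-1\}\ge\frac12\quad\text{for all }k.$$
*In particular, no rule is weakly consistent for all pairs with $\mathbb E|Y|^{-1}<\infty$.*

*Proof.* Let $P^{(0)}$ give mass $2^{-k}$ to the point $(k,4^k)$, for each $k\ge1$. We obtain $P^{(k)}$ from $P^{(k-1)}$ by changing only the law of $Y$ given $X=k$.

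Under $P^{(k-1)}$, $Y$ is bounded below by a positive constant and equals $4^k$ when $X=k$. Hence $L(g)-L^*\ge2^{-k}|4^{-k}g(k)-1|$. By consistency, there is $n_k>n_{k-1}$ (with $n_0=0$) such that $g_{n_k}(k)\ge4^k/2$ with probability at least $3/4$ under $P^{(k-1)}$.

Let $y_k=1/(4n_k)$. Define $P^{(k)}$ by moving a mass $2^{-k}y_k$ from $(k,4^k)$ to $(k,y_k)$. Let $P$ be the law obtained after all these moves. It satisfies $\mathbb EY^{-1}\le1+\sum_k2^{-k}=2$.

The total variation distance between $P$ and $P^{(k-1)}$ is $\sum_{j\ge k}2^{-j}y_j\le1/(4n_k)$. The corresponding laws of $D_{n_k}$ are therefore at distance at most $1/4$. So under $P$, we have $g_{n_k}(k)\ge4^k/2$ with probability at least $1/2$. On this event,
$$L(g_{n_k})\ge2^{-k}y_k\Big(\frac{4^k}{2y_k}-1\Big)\ge2^{k-1}-1.$$
The last claim follows because $L^*\le1$. ∎

## 7. Conclusion

The lower bound on $|Y|$ in the consistency theorem of [1] can be replaced by $\mathbb E|Y|^{-1}<\infty$, provided the classes grow at a rate suited to the law of $Y$ near zero. Theorem 1 identifies the admissible rates exactly. Theorems 2 and 3 show that both the integrability assumption and the dependence on the tail are inherent to the problem.

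Two questions remain. Our conditions are exact among those expressed through $V_n$, $B_n$ and the law of $Y$, but a particular family of models, such as splines or neural networks, may tolerate faster growth. The regularized kernel estimator of [1] is not covered here, and it would be useful to know which function replaces $\Psi$ in that case.
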